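# Relative Trajectory Balance extends to every noise level, including zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Trajectory Balance (RTB), or equivalently Trust-PCL, can fine-tune a generative model on trajectories that the model did not produce. For diffusion models, this freedom covers the drift of the sampler but not its noise. Trajectories with a different noise level, including those of deterministic solvers, are singular with respect to the model. We show that they can nevertheless be used. In Stratonovich form, the residual agrees with RTB on-policy and vanishes at the optimum on every path. Our main theorem states that its mean square controls the total variation distance to the tilted distribution. This holds under any smooth Markov sampler with nondegenerate noise, and under any smooth deterministic sampler with a single perturbation per rollout. Only coverage of states is required. The loss has no spurious stationary points, and a sequence of convex regressions on such data converges globally. In fixed dimension, the resulting guarantee is exponentially stronger than any that the on-policy loss can give.

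## 1 Introduction

Fine-tuning a diffusion model is commonly posed as Reinforcement Learning (RL) with KL regularization, whose solution is the pretrained model tilted by the reward (Uehara et al., 2024). Deleu et al. (2025) showed that RTB (Venkatraman et al., 2024), an objective for this problem from the GFlowNet literature, coincides with Trust-PCL (Nachum et al., 2018). They also showed that its expected on-policy gradient is that of REINFORCE. This points to off-policy data as the source of the advantage they anticipate on harder tasks, and raises the question of which off-policy data can be used.

For diffusion models, existing theory lets the behavior policy change the drift but not the noise (Nüsken and Richter, 2021; Berner et al., 2026). Yet exploration is often done by adding noise (Sendera et al., 2024), and fast samplers remove it altogether. In continuous time, trajectories of either kind have probability zero under the model, so importance weights do not exist. Policy gradient methods for flow models avoid the issue by switching to a stochastic sampler (Liu et al., 2025). A recent regression method keeps the deterministic sampler, but its fixed point is in general only an approximation of the optimum (Bergmeister et al., 2026).

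In this paper, we prove that a small residual on such trajectories forces the model to be close to the tilted distribution (Theorem 1). The objective uses only values of the energy, and needs neither importance weights nor a critic at intermediate times. The main step is a change of measure between mutually singular laws, whose cost depends on how well the behavior policy covers states. The same step gives a global convergence guarantee (Theorem 2) and an exponential gap with on-policy training (Proposition 2).

## 2 Background

We work with the continuous-time limit of a diffusion sampler in $\mathbb R^d$, normalized to unit noise on $[0,1]$. The pretrained model $\pi_{\rm prior}$ is the law of

$$X_0\sim\nu=\mathcal N(0,I),\qquad dX_t=f(t,X_t)\,dt+dB_t. \tag{1}$$

Given an energy $\mathcal E$ and a temperature $\alpha$, we set $g=-\mathcal E/\alpha$ and aim to sample from

$$d\pi^\star=\frac{e^{g(X_1)}}{Z^\star}\,d\pi_{\rm prior}. \tag{2}$$

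The terminal marginal of $\pi^\star$ is the tilted distribution. Our bounds concern laws of trajectories, so they also hold for terminal marginals.

We call a function *regular* if it is smooth, all its derivatives have polynomial growth, and its spatial derivatives of order at least one are bounded. We assume that $f$ and $g$ are regular. We write $\|\psi\|_P^2=\mathbb E_P\int_0^1|\psi(t,X_t)|^2dt$ and $a:\nabla u=\sum_{i,j}a_{ij}\partial_ju_i$.

### 2.1 KL-regularized Reinforcement Learning

A *policy* is a pair $\phi=(u,w)$ of regular functions, where $u(t,x)\in\mathbb R^d$ is bounded and $w(x)\in\mathbb R$. It defines the law $\pi_\phi$ of

$$X_0\sim e^{w}\nu/Z_w,\qquad dX_t=(f+u)(t,X_t)\,dt+dB_t, \tag{3}$$

where $Z_w=\int e^w d\nu$. The function $w$ encodes both the first transition of the policy and the scalar $Z$ of RTB.

Let $V(t,x)=\log\mathbb E_{\rm prior}[e^{g(X_1)}\mid X_t=x]$ be the soft value function. It is regular (Appendix A) and satisfies

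$$\partial_tV+\mathcal H[\nabla V]=0,\qquad V(1,\cdot)=g,\qquad\text{where }\ \mathcal H[u]=f\cdot u+\tfrac12|u|^2+\tfrac12\nabla\!\cdot u. \tag{4}$$

The optimal policy is $\phi^\star=(u^\star,w^\star)=(\nabla V,V(0,\cdot))$, for which $\pi_{\phi^\star}=\pi^\star$.

### 2.2 Relative trajectory balance

For a trajectory $\tau=(X_t)_{t\le1}$, the residual of RTB is

$$\Delta_{\rm RTB}(\tau;\phi)=g(X_1)-w(X_0)-\int u\cdot dX+\int\big(f\cdot u+\tfrac12|u|^2\big)dt, \tag{5}$$

and that of Trust-PCL is $\alpha\Delta_{\rm RTB}$. It is squared and averaged under a behavior policy $\pi_b$, which we take to be the law of

$$X_0\sim q_0,\qquad dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t. \tag{6}$$

Here $b$ and $\sigma$ are regular, $\sigma$ is bounded, and $q_0$ has all moments. We write $a=\sigma\sigma^\top$, and $q_t$ for the law of $X_t$.

The usual theory has $a=I$. For other values, Itô's formula and (4) give $\Delta_{\rm RTB}(\tau;\phi^\star)=\frac12\int(a-I):\nabla^2V\,dt$, which need not vanish.

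## 3 Trajectory balance on every path

We write the stochastic integral in (5) in Stratonovich form and define the *pathwise residual*

$$\Delta(\tau;\phi)=g(X_1)-w(X_0)-\int u\circ dX+\int\mathcal H[u]\,dt. \tag{7}$$

This is a line integral in space-time. It is defined along continuous semimartingales and along piecewise smooth curves, including curves that move in space while time is frozen. We call all of these *paths*.

**Proposition 1 (Pathwise consistency).** *Under (6), $\Delta=\Delta_{\rm RTB}-\frac12\int(a-I):\nabla u\,dt$, so the two residuals agree when $a=I$. Moreover, $\Delta(\tau;\phi^\star)=0$ on every path.*

The first claim is the Itô–Stratonovich conversion, and the second is the chain rule combined with (4). The underlying identity is classical. It is the form in which Cheridito et al. (2007) write second-order backward SDEs, and Park and Tu (2025) use it to remove a discretization bias.

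Proposition 1 says that the optimum has zero loss on any data. The difficulty is the converse, since the behavior policy and the model may share no trajectories. We consider two cases.

**(S) Stochastic samplers.** Here $a\succeq\lambda I$ for some $\lambda\in(0,1]$. The noise may depend on the state and the direction, and need not be known. The loss is

$$\mathcal L(\phi)=\mathbb E_{\pi_b}\big[\Delta(\tau;\phi)^2\big]. \tag{8}$$

**(D) Deterministic samplers.** Here $a=0$, and $\tau$ solves $\dot x=b(t,x)$ from $X_0\sim q_0$. Draw independently a uniform time $t$, a direction $\xi\sim\mathcal N(0,I)$, and a scale $\delta$ equal to $2^{-j}$ with probability $1/(j(j+1))$ for $j\ge1$. A second path $\tau'$ follows $\tau$ until time $t$, moves along the segment from $X_t$ to $X_t+\delta\xi$ with time frozen, and then follows the ODE again. Similar branching is used for credit assignment by He et al. (2025). The loss is

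$$\mathcal L(\phi)=\mathbb E\Big[\Delta(\tau;\phi)^2+\delta^{-2}\big(\Delta(\tau';\phi)-\Delta(\tau;\phi)\big)^2\Big]. \tag{9}$$

We measure the size of the loss by

$$\eta=\sqrt{\mathcal L/\lambda}\ \ \text{in case (S)},\qquad \eta=\sqrt{\mathcal L}\,\Big(3+\log_2^+\frac{K}{\sqrt{\mathcal L}}\Big)\ \ \text{in case (D)}, \tag{10}$$

with $\eta=0$ if $\mathcal L=0$. The finite constant $K$, defined in (17), depends on bounds on $f,g,u,b$ and their derivatives, and on moments of $q_0$. It is the only place where derivatives of $u$ enter the bound.

For a law $P=\pi_{(u,w)}$ with marginals $P_t$, define the *state coverage* $\mathcal C(P)=\sup_t\|dP_t/dq_t\|_\infty$, and

$$\Gamma(P)=\sqrt{\mathcal C(P)}\,\Big(1+2A\big(\sqrt d+m(P)\big)+\big\|b-\tfrac12\operatorname{div}a\big\|_P\Big). \tag{11}$$

Here $A=\max(1,\sup\|a\|_{\rm op})$, $m(P)^2=\|\nabla w\|_\infty^2+\|f+u\|_P^2$, and $(\operatorname{div}a)_j=\sum_i\partial_ia_{ij}$.

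**Theorem 1 (The loss certifies the sampler at every noise level).** *In both cases (S) and (D), every policy $\phi$ satisfies*

$$\mathrm{TV}(\pi_\phi,\pi^\star)\le\Gamma\eta,\qquad |\log Z_w-\log Z^\star|\le\Gamma\eta,$$

$$\mathrm{KL}(\pi_\phi\|\pi^\star)+\mathrm{KL}(\pi^\star\|\pi_\phi)\le2\Gamma\eta,$$

*where $\Gamma=\max(\Gamma(\pi_\phi),\Gamma(\pi^\star))$. Moreover, $\mathcal L(\phi^\star)=0$, and if $q_0$ has full support then $\phi^\star$ is the only policy with zero loss.*

The proof is in Appendix B. The loss measures how far $u$ is from the gradient of the expected return-to-go under the behavior policy. Along trajectories of the model, the residual also contains a derivative of this defect, which the loss does not control. We remove that derivative by writing it as the difference between a backward and a forward stochastic integral, as in Lyons and Zheng (1988).

The closest result we know is the change of trajectory measure lemma of Jia et al. (2025). For additive functionals over $T$ steps, it loses a factor $\sqrt{T^3\mathcal C_{\rm sa}}$, where $\mathcal C_{\rm sa}$ is the state–action coverage. This factor diverges with $T$, and it is infinite for Gaussian policies as soon as the behavior policy has less noise than the model. Error bounds for the deep BSDE method (Han and Long, 2020) use the noise of the equation being solved. Physics-informed losses can be evaluated at arbitrary states (Sun et al., 2024; Albergo and Vanden-Eijnden, 2025), but they learn or prescribe a potential at every time.

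The total variation bound has the right dependence on $\mathcal L$ and $\lambda$. Take $d=1$, $f=g=b=0$, $a=\lambda$, $q_0=\mathcal N(0,4)$, and $\phi=(\theta,\theta^2/2)$ with $0<\theta\le1$. Then $\Delta=-\theta(X_1-X_0)$, so $\eta=\theta$. The constant $\Gamma$ is bounded uniformly, and the terminal laws $\mathcal N(\theta,2)$ and $\mathcal N(0,2)$ are at distance of order $\theta$. The same example with $a=0$ has $\Delta(\tau;\phi)=0$ for every $\theta$, so the perturbation in (D) cannot be dropped.

Other data can be added freely. If $\pi_b$ makes up a fraction $p$ of the training distribution, Theorem 1 holds with $\mathcal L/p$ in place of $\mathcal L$. The remaining paths are arbitrary, since they too have zero residual at $\phi^\star$. Appendix B also covers history-dependent drifts.

In case (S) with $a$ known, no derivative of $u$ has to be computed. On a grid of vanishing mesh, $\Delta$ is the limit in probability of the discrete RTB residual minus

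$$\tfrac12\sum_k(u_{k+1}-u_k)^\top(I-a_k^{-1})(x_{k+1}-x_k),$$

where $u_k=u(t_k,x_k)$ and $a_k=a(t_k,x_k)$. In case (D), the divergence of $u$ must be evaluated.

### 3.1 Training by convex regression

The loss is not convex, because $\Delta$ is quadratic in $u$. Linearizing at $u$ gives

$$\Delta^u(\tau;v,w)=\Delta(\tau;(v,w))-\tfrac12\int|v-u|^2dt, \tag{12}$$

which is affine in $(v,w)$. Substituting it into (8) or (9) gives a convex least-squares problem.

Fix $M\ge\max(1,\|u^\star\|_\infty)$. Let $\Pi$ be a smooth radial $1$-Lipschitz map of $\mathbb R^d$, with bounded derivatives, that fixes the ball of radius $M$ and takes values in the ball of radius $2M$. Start from $u_1=0$. At step $n$, let the policy $(v_n,w_n)$ be any approximate solution of the regression for $\Delta^{u_n}$, and set

$$u_{n+1}=\Pi\Big(u_n+\tfrac2{n+1}(v_n-u_n)\Big). \tag{13}$$

The behavior policy can stay the same throughout. Let $\eta_n$ be the quantity (10) for the residual $\Delta^{u_n}(\cdot\,;v_n,w_n)$, and let $\Gamma_n=\max(\Gamma(\pi^\star),\Gamma(\pi_{(u_n,w_n)}))$.

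**Theorem 2 (Global convergence).** *In both cases (S) and (D):*

1. *At every policy $\phi$ there is a direction $\dot\phi$ along which the derivative of $\mathcal L$ equals $-2\mathcal L(\phi)$. Hence every stationary point over the set of all policies has zero loss.*
2. *If $\|v_n-u_n\|_\infty\le G$ for all $n\le N$, the average $\bar\phi$ of the policies $(u_n,w_n)_{n\le N}$ satisfies*
$$\mathrm{KL}(\pi^\star\|\pi_{\bar\phi})\le\frac{M^2+4G^2\log(N+1)}{2N}+4\max_{n\le N}\Gamma_n\eta_n .$$
3. *Each regression has a solution with zero loss. If $|f|,|\nabla g|\le M$ and $|\operatorname{tr}\nabla^2g|\le M^2$, this solution satisfies $|v_n|,|\nabla w_n|\le147M^3$.*

Under the conditions of part 3, $\tilde O(M^6/\epsilon)$ sufficiently accurate regressions reach KL error $\epsilon$, whatever the dimension and the number of modes. The proof (Appendix C) follows the regret analysis of natural policy gradient (Agarwal et al., 2021). The new ingredient is that the regression error may be measured on trajectories that the model can never generate.

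### 3.2 Revisiting the comparison with REINFORCE

Deleu et al. (2025) found that REINFORCE can match RTB on a small mixture of Gaussians. The next result shows how on-policy and off-policy signals differ when the modes move apart.

**Proposition 2 (Exponential gap).** *Let $M\ge1$.*

1. *There are constants $c_d,C_d$, depending only on $d$, with the following property. Take $q_0=\mathcal N(0,c_dM^2I)$, $b=0$ and $a=rI$, for any $0\le r\le M^2$. Then $\Gamma(\pi_{(u,w)})\le C_d\max(1,r)M^{d+1}$ whenever $|f|,|u|,|\nabla w|\le M$.*
2. *For $d=1$, there are a problem and a policy $\phi$, with both $\phi$ and $\phi^\star$ satisfying these bounds, such that*
$$\mathbb E_{\pi_\phi}[\Delta_{\rm RTB}^2]\le16e^{-M^2},\qquad \mathrm{TV}(\pi_\phi,\pi^\star)\ge\tfrac12\big(1-e^{-M^2}\big).$$

The REINFORCE gradient is proportional to the on-policy covariance of $\Delta_{\rm RTB}$ with the score. In part 2 it is therefore exponentially small in the Fisher norm, although half of the target is missing. Unbiased importance sampling does not change this expected gradient. By part 1 and Theorem 1, an inverse-polynomial off-policy loss rules out every such failure, at any fixed noise level including zero. The proof is in Appendix D.

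## 4 Conclusion

Once its residual is written as a line integral, RTB (and hence Trust-PCL) is off-policy in the noise as well as in the drift. The behavior policy must cover the relevant states and perturb its trajectories in every direction, and one perturbation per rollout is enough. The sampler used to collect data can therefore be chosen for speed or for exploration without changing the distribution that is learned.

The results have limits. They are stated in continuous time for smooth coefficients, and any quadrature error adds to $\sqrt{\mathcal L}$. They certify the stochastic sampler (3), even when the data are deterministic. The coverage coefficient can be exponential in the dimension. Theorem 2 counts regressions rather than gradient steps on a neural network, and we report no experiments.

# Appendix

## A Regularity and the likelihood ratio

For additive noise and a regular drift, the spatial derivatives of the flow $x\mapsto X_s^{t,x}$ solve linear ODEs with bounded coefficients. They are therefore bounded by deterministic constants. Differentiating $\Psi(t,x)=\mathbb E\,e^{g(X_1^{t,x})}$ gives $|\partial_x^\beta\Psi|\le C_\beta\Psi$, so $V=\log\Psi$ has bounded spatial derivatives. The backward Kolmogorov equation gives (4), which in turn controls the time derivatives. Hence $V$ is regular.

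The same differentiation shows that, for any policy $(u,w)$, the function

$$V^u(t,x)=\mathbb E_{\pi_{(u,w)}}\Big[g(X_1)-\tfrac12\int_t^1|u|^2ds\ \Big|\ X_t=x\Big]$$

is regular. It satisfies $V^u(1,\cdot)=g$ and

$$\partial_tV^u+(f+u)\cdot\nabla V^u+\tfrac12\operatorname{tr}\nabla^2V^u-\tfrac12|u|^2=0. \tag{14}$$

By Girsanov's theorem, the laws $\pi_\phi$, $\pi^\star$ and $\pi_{\rm prior}$ are equivalent. They have unit noise, so $\Delta=\Delta_{\rm RTB}$ under each of them, and

$$\log\frac{d\pi^\star}{d\pi_\phi}=\Delta(\tau;\phi)+\log\frac{Z_w}{Z^\star}. \tag{15}$$

At $\phi^\star$ the right side is constant, which confirms that $\pi_{\phi^\star}=\pi^\star$.

## B Change of trajectory measure between singular laws

We treat a class of functionals that contains both (7) and (12). Let $(v,w)$ be a policy, let $F(t,x)$ be smooth with all derivatives of polynomial growth, and set

$$S(\tau)=g(X_1)-w(X_0)-\int v\circ dX+\int F\,dt .$$

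Define $\mathcal L$ and $\eta$ by (8)–(10), with $S$ in place of $\Delta$.

**Lemma 1.** *If $P$ is the law of any policy, then $\mathbb E_P|S|\le\Gamma(P)\,\eta$.*

*Proof.* **Step 1: a representation valid on every path.** Define the return-to-go of the behavior policy,

$$W(t,x)=\mathbb E_{\pi_b}\Big[g(X_1)+\int_t^1\big(F-b\cdot v-\tfrac12a:\nabla v\big)ds\ \Big|\ X_t=x\Big],$$

and the defects $\varepsilon=\nabla W-v$ and $\varepsilon_0=W(0,\cdot)-w$.

The flow of (6) is smooth in $x$, and its derivatives have all moments, even when $a$ is degenerate (Kunita, 1990). Hence $W$ is smooth, with derivatives of polynomial growth. Its backward equation reads

$$\partial_tW+F=-b\cdot\varepsilon-\tfrac12a:\nabla\varepsilon .$$

On any path, the chain rule gives $g(X_1)=W(0,X_0)+\int\partial_tW\,dt+\int\nabla W\circ dX$. Therefore, on any path,

$$S=\varepsilon_0(X_0)+\int\varepsilon\circ dX-\int\big(b\cdot\varepsilon+\tfrac12a:\nabla\varepsilon\big)dt. \tag{16}$$

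Set $D^2=\mathbb E_{q_0}[\varepsilon_0^2]+\|\varepsilon\|_{\pi_b}^2$.

**Step 2: the loss controls the defect.** We show that $D\le\eta$.

In case (S), converting (16) to Itô form under $\pi_b$ gives $S=\varepsilon_0(X_0)+\int\varepsilon\cdot\sigma\,dB$. By the Itô isometry,

$$\mathcal L=\mathbb E_{q_0}[\varepsilon_0^2]+\mathbb E_{\pi_b}\int\varepsilon^\top a\,\varepsilon\,dt\ \ge\ \lambda D^2 .$$

In case (D), (16) reads $S=\varepsilon_0(X_0)+\int\varepsilon\cdot(dx-b\,dt)$. The integrand vanishes along the ODE, so only the perturbation contributes. Thus $S(\tau)=\varepsilon_0(X_0)$, and

$$\begin{aligned}\frac{S(\tau')-S(\tau)}{\delta}&=\int_0^1\varepsilon(t,X_t+s\delta\xi)\cdot\xi\,ds\\&=\varepsilon(t,X_t)\cdot\xi+\delta\int_0^1(1-s)\,\xi^\top\nabla\varepsilon(t,X_t+s\delta\xi)\,\xi\,ds .\end{aligned}$$

Define

$$K^2=\sup_{0\le s\le1}\mathbb E\big[\|\nabla\varepsilon(t,X_t+s\xi)\|_{\rm op}^2\,|\xi|^4\big], \tag{17}$$

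which is finite by polynomial growth. Given $\delta$, the term $\varepsilon(t,X_t)\cdot\xi$ has $L^2$ norm $\|\varepsilon\|_{\pi_b}$, and the remainder has $L^2$ norm at most $K\delta/2$. The event $\delta=2^{-j}$ has probability $1/(j(j+1))$. So, for every $j\ge1$,

$$D\le\sqrt{j(j+1)\mathcal L}+2^{-j-1}K .$$

If $\mathcal L=0$, letting $j\to\infty$ gives $D=0$. Otherwise take $j=\max(1,\lceil\log_2(K/\sqrt{\mathcal L})\rceil)$. Then $D\le(j+\tfrac32)\sqrt{\mathcal L}\le\eta$.

**Step 3: forward and backward integrals under $P$.** Write $m=m(P)$ and $\bar X_s=X_{1-s}$. For a smooth vector field $\psi$ with derivatives of polynomial growth, define the Itô integrals

$$I^{\to}(\psi)=\int\psi(t,X_t)\cdot dX_t,\qquad I^{\leftarrow}(\psi)=-\int\psi(1-s,\bar X_s)\cdot d\bar X_s .$$

The forward drift of $P$ has norm at most $m$. The Itô isometry and Cauchy–Schwarz give

$$\mathbb E_P|I^{\to}(\psi)|\le(1+m)\|\psi\|_P. \tag{18}$$

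For the backward integral, let $R$ be the law of Brownian motion started from $\nu$. Girsanov's theorem and the Gaussian log-Sobolev inequality give $2\,\mathrm{KL}(P\|R)\le m^2$. Under $R$, the process $\bar X$ has unit noise and drift $-\bar X_s/(2-s)$.

We now use the finite-entropy form of Girsanov's theorem (Föllmer, 1985), applied to the reversed process. It states that, under $P$, $\bar X$ is a semimartingale in its own filtration, with unit noise and an additional drift $\beta$ satisfying $\mathbb E_P\int|\beta_s|^2ds\le2\,\mathrm{KL}(P\|R)$.

Talagrand's (1996) inequality for $R_t=\mathcal N(0,(1+t)I)$ bounds the squared $2$-Wasserstein distance between $P_t$ and $R_t$ by $2(1+t)\mathrm{KL}(P_t\|R_t)$. Hence $(\mathbb E_P|X_t|^2)^{1/2}\le\sqrt{1+t}\,(\sqrt d+m)$. The total backward drift therefore has norm at most $\sqrt d+2m$, and

$$\mathbb E_P|I^{\leftarrow}(\psi)|\le(1+\sqrt d+2m)\|\psi\|_P. \tag{19}$$

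**Step 4: the defect controls $S$ under $P$.** The integrals $I^\to$ and $I^\leftarrow$ are the limits of left-point and right-point Riemann sums. Since $P$ has unit quadratic variation,

$$\int\psi\circ dX=\tfrac12\big(I^{\to}(\psi)+I^{\leftarrow}(\psi)\big),\qquad\int\nabla\!\cdot\psi\,dt=I^{\leftarrow}(\psi)-I^{\to}(\psi).$$

Substituting $a:\nabla\varepsilon=\nabla\!\cdot(a\varepsilon)-(\operatorname{div}a)\cdot\varepsilon$ into (16) gives, $P$-almost surely,

$$S=\varepsilon_0(X_0)+I^{\to}\Big(\tfrac{I+a}{2}\,\varepsilon\Big)+I^{\leftarrow}\Big(\tfrac{I-a}{2}\,\varepsilon\Big)-\int\big(b-\tfrac12\operatorname{div}a\big)\cdot\varepsilon\,dt .$$

No derivative of $\varepsilon$ remains. The two matrices have norms at most $A$ and $A/2$, so (18) and (19) yield

$$\mathbb E_P|S|\le\mathbb E_P|\varepsilon_0(X_0)|+\Big(2A(\sqrt d+m)+\big\|b-\tfrac12\operatorname{div}a\big\|_P\Big)\|\varepsilon\|_P .$$

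Both $\mathbb E_P|\varepsilon_0(X_0)|$ and $\|\varepsilon\|_P$ depend only on marginals, and each is at most $\sqrt{\mathcal C(P)}\,D$. Step 2 concludes the proof. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $S=\Delta$. Then $\mathbb E_{\pi_\phi}|\Delta|$ and $\mathbb E_{\pi^\star}|\Delta|$ are both at most $\Gamma\eta$. Write (15) as $\ell=\Delta+c$, with $c=\log(Z_w/Z^\star)$. Taking expectations,

$$\mathbb E_{\pi^\star}\Delta+c=\mathrm{KL}(\pi^\star\|\pi_\phi),\qquad\mathbb E_{\pi_\phi}\Delta+c=-\mathrm{KL}(\pi_\phi\|\pi^\star). \tag{20}$$

Subtracting gives the bound on the two divergences. Their nonnegativity gives $\mathbb E_{\pi_\phi}\Delta\le-c\le\mathbb E_{\pi^\star}\Delta$, so $|c|\le\Gamma\eta$.

For total variation, if $c\ge0$ then

$$\mathrm{TV}(\pi_\phi,\pi^\star)=\mathbb E_{\pi_\phi}(1-e^{\ell})_+\le\mathbb E_{\pi_\phi}(-\ell)_+\le\mathbb E_{\pi_\phi}|\Delta| .$$

If $c\le0$, then in the same way $\mathrm{TV}(\pi_\phi,\pi^\star)=\mathbb E_{\pi^\star}(1-e^{-\ell})_+\le\mathbb E_{\pi^\star}|\Delta|$.

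Proposition 1 gives $\mathcal L(\phi^\star)=0$. Conversely, suppose that $\mathcal L(\phi)=0$ and that $q_0$ has full support. Every $q_t$ then has full support, by ellipticity in case (S), and because the flow is a diffeomorphism in case (D). Since $D=0$, the continuous functions $\varepsilon$ and $\varepsilon_0$ vanish everywhere. By (16), $\Delta=0$ on every path. By (15), $\pi_\phi=\pi^\star$ and $Z_w=Z^\star$, which determine $u=u^\star$ and $w=w^\star$. ∎

**History-dependent drifts.** In case (S), replace $dB_t$ in (6) by $dB_t+\theta_t\,dt$, where $\theta$ is any progressively measurable process with $|\theta_t|\le\Theta$. Keep the function $W$ of the Markov behavior policy, and let $q_t$ and $D$ refer to the new marginals. Then $S=Y_1$, where

$$Y_t=\varepsilon_0(X_0)+\int_0^t\sigma^\top\varepsilon\cdot(dB+\theta\,ds).$$

Apply Itô's formula to $e^{2\Theta^2t}Y_t^2$ and use $2\Theta|Y||\sigma^\top\varepsilon|\le2\Theta^2Y^2+\frac12|\sigma^\top\varepsilon|^2$. This gives $e^{2\Theta^2}\mathcal L\ge\lambda D^2/2$. Steps 3 and 4 are unchanged, so the bounds of Theorem 1 hold with $\eta$ multiplied by $\sqrt2\,e^{\Theta^2}$.

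## C Proof of Theorem 2

Written out, the linearized residual is

$$\Delta^u(\tau;v,w)=g(X_1)-w(X_0)-\int v\circ dX+\int\Big((f+u)\cdot v-\tfrac12|u|^2+\tfrac12\nabla\!\cdot v\Big)dt .$$

By (14) and the chain rule, it vanishes on every path at the policy $\phi^u=(\nabla V^u,V^u(0,\cdot))$.

**Part 1.** Let $\phi=(u,w)$ and $\dot\phi=(\dot u,\dot w)=\phi^u-\phi$. The residual $\Delta^u$ is affine, equals $\Delta(\tau;\phi)$ at $\phi$, and vanishes at $\phi^u$. By (12), on every path,

$$\Delta(\tau;\phi+s\dot\phi)=(1-s)\,\Delta(\tau;\phi)+\tfrac{s^2}{2}\int|\dot u|^2dt .$$

The loss is a quadratic form in the residual. This form is finite on the functional $\int|\dot u|^2dt$; in case (D), this uses that the flow is Lipschitz. The derivative at $s=0$ is therefore $-2\mathcal L(\phi)$.

**Part 2.** Let $\phi_n=(u_n,w_n)$, $S_n=\Delta^{u_n}(\cdot\,;v_n,w_n)$ and $e=\max_{n\le N}\Gamma_n\eta_n$. Under any law with unit noise,

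$$S_n=\Delta(\cdot\,;\phi_n)-\int(v_n-u_n)\cdot\big(dX-(f+u_n)\,dt\big).$$

The integral has mean zero under $\pi_{\phi_n}$. Under $\pi^\star$, its mean is the inner product $\langle v_n-u_n,u^\star-u_n\rangle$ associated with $\|\cdot\|_{\pi^\star}$. By (20) and Lemma 1,

$$\begin{aligned}k_n:=\mathrm{KL}(\pi^\star\|\pi_{\phi_n})&\le\langle v_n-u_n,u^\star-u_n\rangle+\mathbb E_{\pi^\star}S_n-\mathbb E_{\pi_{\phi_n}}S_n\\&\le\langle v_n-u_n,u^\star-u_n\rangle+2e .\end{aligned}$$

Let $d_n=\frac12\|u_n-u^\star\|_{\pi^\star}^2$ and $\gamma_n=2/(n+1)$. Since $\Pi$ is $1$-Lipschitz and fixes $u^\star$,

$$d_{n+1}\le d_n-\gamma_n(k_n-2e)+\tfrac12\gamma_n^2G^2 .$$

Girsanov's theorem gives, for any policy,

$$\mathrm{KL}(\pi^\star\|\pi_{(u,w)})=\mathrm{KL}\big(\pi^\star_0\,\|\,e^w\nu/Z_w\big)+\tfrac12\|u-u^\star\|_{\pi^\star}^2. \tag{21}$$

In particular, $k_n\ge d_n$. Multiplying the recursion by $n+1$ and using $2k_n\ge k_n+d_n$,

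$$k_n\le n\,d_n-(n+1)\,d_{n+1}+4e+\frac{2G^2}{n+1}.$$

Sum over $n\le N$, using $d_1\le M^2/2$ and $\sum_{n\le N}\frac1{n+1}\le\log(N+1)$. The right side of (21) is convex in $(u,w)$, so the bound on the average of the $k_n$ also holds for $\bar\phi$.

**Part 3.** The policy $\phi^{u_n}$ has zero loss, and it remains to bound $\nabla V^{u_n}$. Let $U=V^{u_n}-g$ and $\mu=f+u_n$, so that $|\mu|\le3M$. By (14), $U(1,\cdot)=0$ and

$$\partial_tU+\tfrac12\operatorname{tr}\nabla^2U+\mu\cdot\nabla U+h=0,\qquad h=\mu\cdot\nabla g+\tfrac12\operatorname{tr}\nabla^2g-\tfrac12|u_n|^2 .$$

We have $|h|\le6M^2$, hence $|U|\le6M^2$. The quantity $\Lambda=\sup|\nabla U|$ is finite by Appendix A.

The heat semigroup satisfies $|\nabla \mathsf P_s\psi|\le s^{-1/2}\|\psi\|_\infty$ in every dimension. Duhamel's formula on $[t,\min(t+\theta,1)]$ therefore gives

$$\Lambda\le6M^2\theta^{-1/2}+2\sqrt\theta\,(3M\Lambda+6M^2).$$

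Choosing $\sqrt\theta=1/(12M)$ yields $\Lambda\le146M^3$, and so $|\nabla V^{u_n}|\le147M^3$. ∎

## D Proof of Proposition 2

**Part 1.** Let $P=\pi_{(u,w)}$, so that $m(P)\le3M$. Its initial law $e^w\nu/Z_w$ is the law at time $0$ of a process started from the origin at time $-1$, with unit noise and drift $\nabla\log\mathsf P_{-t}e^w$. This drift is bounded by $M$. We may thus regard $X$ as a diffusion on $[-1,1]$, started from the origin, with drift bounded by $2M$.

We use the upper bound of Aronson (1968). There is $c=c(d)\ge1$ such that any diffusion with unit noise and drift bounded by $1$ has a time-one transition density at most $c\,e^{-|x-y|^2/c}$. By scaling, the transition density of $X$ over a time $\theta=(2M)^{-2}$ is at most $c\,(2M)^de^{-|x-y|^2/(c\theta)}$.

Take $\rho=32cM^2$, so that $c\theta\le\rho$. Since $|x-y|^2\ge\frac12|x|^2-|y|^2$, the density $p_t$ of $P_t$ satisfies

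$$p_t(x)\le c\,(2M)^d\,e^{-|x|^2/(2\rho)}\ \mathbb E\,e^{|X_{t-\theta}|^2/\rho}.$$

Here $|X_{t-\theta}|\le|B|+4M$, with $B\sim\mathcal N(0,sI)$ for some $s\le2$. The expectation is therefore at most $e^{32M^2/\rho}(1-8/\rho)^{-d/2}\le e\,2^{d/2}$.

With $c_d=32c$, we have $q_t=\mathcal N(0,(\rho+rt)I)$. As $r\le\rho$, its density is at least $(4\pi\rho)^{-d/2}e^{-|x|^2/(2\rho)}$. Hence $\mathcal C(P)$ is at most $M^{2d}$ times a constant depending only on $d$. Substituting this into (11) proves the claim.

**Part 2.** Take $f=0$ and $g(x)=\log\cosh(Mx)$. Then $V=g+M^2(1-t)/2$, so $|u^\star|\le M$ and $|\nabla w^\star|\le M$. Consider the policy

$$u\equiv M,\qquad w(x)=Mx+M^2/2-\log2 .$$

Substitution into (5) gives $\Delta_{\rm RTB}=\log(1+e^{-2MX_1})$, and under $\pi_\phi$ we have $X_1\sim\mathcal N(2M,2)$. Since $\log(1+y)\le4y^{1/4}$ for $y\ge0$,

$$\mathbb E_{\pi_\phi}[\Delta_{\rm RTB}^2]\le16\,\mathbb E\,e^{-MX_1}=16e^{-M^2}.$$

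By symmetry, $\pi^\star(X_1<0)=\frac12$, whereas $\pi_\phi(X_1<0)\le\frac12e^{-M^2}$. This gives the bound on total variation. ∎
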